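\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\mom}{\mathsf m}
\newcommand{\ii}{\mathbf i}
\newcommand{\zz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}

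\title{A Semidefinite Formula for the Ground State Energy of\\ SYK Models on Hypergraphs of Small Codegree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the ground state energy of the Sachdev-Ye-Kitaev (SYK) model for every variance profile of small codegree. Fix an even $k\ge4$ and give the $k$-body terms on $n$ Majorana modes independent Gaussian couplings, with total variance at most $1$ at each mode and $o(1)$ at each pair of modes. We prove that the largest eigenvalue equals, up to $o(n)$, the limiting value of an explicit sequence of semidefinite programs. There is one tensor for each term and one constraint for each mode: the one-body marginals at that mode sum to at most the Laplacian of a path. The value can be computed to within $\eps n$ in time polynomial in $n$ and $1/\eps$.

The formula also holds for worst-case coefficients, provided that two terms share at most one mode and that short walks are well spread out. Examples include all signings of hypergraphs of growing degree and girth. For these Hamiltonians, every state that is locally optimal against operators of large constant degree is within $\eps n$ of the optimum, and a polynomial-time quantum algorithm finds such a state.

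The proof rests on a convex structure in the zero-temperature Schwinger-Dyson equations. The Dyson equation determines a shift operator, and in the basis generated by this shift a solution of the equations becomes a primal-dual pair for the program.
\end{abstract}

\section{Introduction}
Fix an even integer $k\ge4$. Let $n$ be even, and let $\gamma_1,\dots,\gamma_n$ be Majorana operators, that is, Hermitian matrices with $\{\gamma_i,\gamma_j\}=2\delta_{ij}\Id$. For $S=\{i_1<\dots<i_r\}$ put $\Gamma_S:=\ii^{r(r-1)/2}\gamma_{i_1}\cdots\gamma_{i_r}$. This paper concerns the largest eigenvalue, which we call the ground state energy, of
\[
H(J):=\sum_{S\in\binom{[n]}k}J_S\Gamma_S,\qquad J_S\in\R .
\]
The sets with $J_S\ne0$ are the \emph{edges} of a hypergraph. We call $J$ \emph{normalized} if $\sum_{S\ni i}J_S^2\le1$ for every $i$.

Independent Gaussian couplings of equal variance give the SYK model \cite{SY93,Kit15,MS16}. Unequal variances give its sparse versions \cite{XSSS20}, its multi-flavor versions \cite{GR17}, and SYK chains \cite{GQS17}. These Hamiltonians are also test cases for quantum optimization algorithms \cite{HO22,BCD24}.

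\paragraph{The Ground State Energy Beyond the Homogeneous Case:}
Let $H_{\rm SYK}$ be the SYK Hamiltonian, scaled so that $\E H_{\rm SYK}^2=\Id$. Basu, Kothari and Midha \cite{BKM26} proved that its ground state energy is $(1+o(1))\sqrt{2n}/k$ when $1\ll k\ll\sqrt n$, by a Fock space method that was later generalized in \cite{BKNPW26}. Following the high-temperature result of \cite{GPSZ26}, He \cite{He26} derived the Schwinger-Dyson equations at every temperature and proved that $\lmax(H_{\rm SYK})/\sqrt n$ converges to a constant $\kappa_k$ for fixed $k$. The same values hold on uniformly random hypergraphs with enough edges \cite{BKM26,AGK25}.

In these SYK models all modes play the same role. It is observed in \cite{BKM26} that the answer changes on general hypergraphs, and a spectral condition is given there under which it does not. This leaves open what the answer is in general. The physics prediction is a system of coupled nonlinear integral equations, one for each mode. They come from a functional that is not visibly convex, and even on regular hypergraphs \cite{XSSS20} leave open whether non-uniform solutions matter at low temperature.

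For worst-case coefficients, Gaussian states give constant-factor approximations when the degree is bounded \cite{HSHT23}. At large degree, product-state approximations for spins \cite{BH16} and for quadratic fermionic Hamiltonians \cite{NSZ26} have a small error per term. But if each mode lies in $d$ edges and two edges share at most one mode, then the entire energy of $\sum_S\pm\Gamma_S$ is at most $d^{-1/2}$ per term. We want the sharp constant on this scale.

\paragraph{Our Work}
We show that one convex program answers both questions. Let $e_0,\dots,e_{m-1}$ be the standard basis of $\R^m$, put $e_m:=0$, and let
\[
\Delta_m:=\sum_{a=0}^{m-1}(e_a-e_{a+1})(e_a-e_{a+1})^\top .
\]
This is a path Laplacian, with diagonal $(1,2,\dots,2)$. Give each edge $S$ a tensor $\psi_S\in(\R^m)^{\otimes S}$, write $\psi_S(\mathbf 0)$ for its entry at $(0,\dots,0)$, and define
\begin{equation}\label{eq:sdp}
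\SDP_m(J):=\max\Big\{\sum_SJ_S\,\psi_S(\mathbf 0)\ :\ \sum_{S\ni i}\Tr_{S\setminus i}\big(\psi_S\psi_S^\top\big)\preceq\Delta_m\ \text{ for all }i\in[n]\Big\}.
\end{equation}
Here $\Tr_{S\setminus i}$ is the partial trace over all factors but the $i$th. By Schur complements this is a semidefinite program. Its value depends only on the numbers $|J_S|$. Restricting the tensors to fewer coordinates preserves feasibility, so the value is non-increasing in $m$, and we set $\SDP(J):=\lim_m\SDP_m(J)$.

\begin{theorem}[Ground State Energy for a General Variance Profile]\label{thm:random}
For every even $k\ge4$ and $\eps>0$ there is $\delta>0$ with the following property. Let $b$ be normalized, with
\[
\sum_{S\ni i,j}b_S^2\le\delta\qquad\text{for all }i\ne j .
\]
Let $g_S$ be independent with mean $0$, variance $1$ and $\E|g_S|^3\le2$, for instance standard Gaussians or random signs. Then $H:=\sum_Sb_Sg_S\Gamma_S$ satisfies
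\[
\E\,\big|\lmax(H)-\SDP(b)\big|\le\eps n .
\]
The same holds with $\|H\|_{\rm op}$ in place of $\lmax(H)$.
\end{theorem}

The hypergraph may be dense or sparse, and no regularity, expansion or girth is assumed. To evaluate the formula, let $\theta_k$ be the value of $\SDP$ on a single edge with coefficient $1$.

\begin{proposition}[Evaluating the Program]\label{prop:eval}
For every normalized $J$ and every $m\ge1$:
\begin{enumerate}[(1)]
\item $\SDP(J)\le\SDP_m(J)\le\SDP(J)+3n/\sqrt m$;
\item $\theta_k\|J\|_2^2\le\SDP(J)\le\theta_k\|J\|_2\sqrt{n/k}$.
\end{enumerate}
\end{proposition}

\begin{remark}
\begin{enumerate}[(1)]
\item By the first item, for fixed $k$ the value $\SDP(J)$ can be computed to within $\eps n$ in time polynomial in $n$ and $1/\eps$.
\item If $\sum_{S\ni i}b_S^2=1$ for every $i$, the second item gives $\SDP(b)=\theta_kn/k$. Hence
\[
\kappa_k=\theta_k/\sqrt k .
\]
In words, $\sqrt k\,\kappa_k$ is the largest corner entry of a $k$-tensor whose one-body marginals are at most $\Delta_m$, in the limit $m\to\infty$. The estimates in \cite{He26} translate to $\sqrt{2/(k+1)}\le\theta_k\le\sqrt{2/k}$, and the numerical value quoted there to $\theta_4\approx0.650$.
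\item The second item also shows that regular profiles maximize $\SDP(b)/\|b\|_2$, and that the error in Theorem~\ref{thm:random} is a small relative error whenever $\|b\|_2^2=\Omega(n)$.
\item A codegree condition is necessary. For $k=4$, the edges $\{2a-1,2a,2c-1,2c\}$ give commuting terms and the classical Sherrington-Kirkpatrick model. With the regular normalization, a greedy assignment has energy $(\frac13\sqrt{2/\pi}-o(1))n$, which exceeds $\theta_4n/4$ by $\Omega(n)$.
\end{enumerate}
\end{remark}

\paragraph{Worst-Case Coefficients}
We deduce Theorem~\ref{thm:random} from a deterministic statement. Define $A_{ij}:=\sum_{S\ni i,j}|J_S|$ for $i\ne j$, and $A_{ii}:=0$.

\begin{definition}[Diffuse Families]
A sequence of normalized coefficient vectors is \emph{diffuse} if two edges always share at most one vertex and, for every fixed $r\ge1$,
\begin{equation}\label{eq:diffuse}
\max_i(A^r)_{ii}=O(1),\qquad\max_{i\ne j}(A^r)_{ij}=o(1).
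\end{equation}
\end{definition}

Suppose that $d\to\infty$ and $|J_S|\le d^{-1/2}$. The family is then diffuse if the hypergraphs have maximum degree at most $d$ and girth tending to infinity, or if the edges are the axis-parallel lines of $[k]^d$ (Lemma~\ref{lem:examples}).

\begin{theorem}[Ground State Energy for Worst-Case Coefficients]\label{thm:worst}
For every even $k\ge4$ and every diffuse family,
\[
\lmax(H(J))=\SDP(J)+o(n).
\]
\end{theorem}

Thus the ground state energy per mode of a diffuse family has a classical polynomial-time additive approximation scheme, and its leading order does not depend on the signs. When $\sum_{S\ni i}J_S^2=1$ for all $i$ it is the SYK value. Earlier disorder-free analogues of the SYK model \cite{Wit16,BLM26} were obtained by matching Feynman diagrams.

\paragraph{Local Optima and Quantum Algorithms}
Call a state $\langle\cdot\rangle$ \emph{$r$-stable} for $H$ if
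\[
|\langle[P,H]\rangle|\le1/r\qquad\text{and}\qquad\operatorname{Re}\langle P^*[P,H]\rangle\ge-1/r
\]
for every polynomial $P$ in the Majorana operators with degree at most $r$ and $\|P\|_{\rm op}\le1$. This says that no infinitesimal unitary or dissipative step of low degree raises the energy appreciably.

\begin{theorem}[Local Optima Are Nearly Global]\label{thm:local}
For every even $k\ge4$, every diffuse family and every $\eps>0$ there is $r$ such that, for all but finitely many members of the family, every $r$-stable state satisfies
\[
\langle H(J)\rangle\ge\lmax(H(J))-\eps n .
\]
A quantum algorithm running in time $n^{O(r)}$ prepares such a state with probability at least $0.99$.
\end{theorem}

Our proofs use compactness, so they give no explicit bounds on $\delta$ or $r$, and they need $k$ to be fixed. We do not treat positive temperature. We also do not know whether \eqref{eq:diffuse} can be replaced by $\max_S|J_S|=o(1)$.

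\section{Technical Overview}
\paragraph{The Anticommutation Bound.}
If two edges share at most one vertex, the terms containing $i$ pairwise anticommute. Every state then has $\sum_{S\ni i}\langle\Gamma_S\rangle^2\le1$ (see \cite{HO22}), and so
\begin{equation}\label{eq:clique}
\|H(J)\|_{\rm op}\le\SDP_1(J)\le n
\end{equation}
for normalized $J$. On regular instances $\SDP_1$ is too large by the factor $1/\theta_k$. The higher levels are not relaxations in the usual sense, since a single term has norm $1>\theta_k$. They describe a collective effect of many weak terms.

\paragraph{The Schwinger-Dyson Equations.}
Apply $\gamma_i$ to a top eigenvector, and let $\rho_i$ be the distribution of half the energy lost. Then $k\lmax$ is the sum of the means of the $\rho_i$. The predicted equations say that $\rho_i$ is obtained by a rank-two perturbation, the \emph{Dyson transform}, from the measure
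\[
\sigma_i=\sum_{S\ni i}J_S^2\mathop{\ast}_{j\in S\setminus i}\rho_j .
\]
The functional behind these equations contains terms that are multilinear in the $\rho_j$. They are convex when all the $\rho_j$ coincide, but not in general.

\subsection{Our Key Idea: A Shift Inside the Dyson Equation}
Consider the function
\[
\psi_S(x_1,\dots,x_k)=\frac{J_S}{x_1+\dots+x_k}
\]
as a tensor over the spaces $L^2(\rho_j)$, $j\in S$. Its marginals at $i$ sum to $CC^*$, where $C:L^2(\sigma_i)\to L^2(\rho_i)$ has kernel $1/(x+y)$. We show that, barring zero modes, $CC^*=(\Id-U)(\Id-U)^*$ for an isometry $U$ whose range is the orthogonal complement of the constant function $1$. On the orthonormal sequence $1,U1,U^21,\dots$ the sum of the marginals is therefore the path Laplacian, \emph{whatever $\sigma_i$ is}. This turns a solution of the equations into a feasible point of \eqref{eq:sdp}. Multiplication by $x$, written in the same sequence, gives a dual solution of nearly the same value.

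As a check, take $k=2$. Then $\psi$ can be taken to be a symmetric matrix with $\psi^2\preceq\Delta_m$, so the optimum is $\psi=\Delta_m^{1/2}$. Its corner entry tends to $8/(3\pi)$, the mean absolute value of the semicircle law, which is the free-fermion answer.

\subsection{Deriving the Equations Without Averaging}
In \cite{BKM26} the disorder is averaged out, and a collective operator on an auxiliary Fock space is shown to satisfy an approximate commutation relation. We also look for approximate relations between collective operators, but inside the Majorana algebra and for a fixed $J$. The iterated commutators of $\gamma_i$ with $H$ turn out to have almost central anticommutators. Conditioned on the values of these anticommutators they are free fermions, and local optimality forces their state to be the vacuum on all modes of non-zero energy. This gives the equations with random order parameters, and convexity lets us average over that randomness.

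\paragraph{Prior work on these techniques.}
The $d^{-1/2}$ scaling and the cavity construction come from dynamical mean-field theory \cite{MV89,GKKR96}, and our moment recursion is a form of Mori's memory equation \cite{Mor65}. The walk expansion is in the spirit of Lieb and Robinson \cite{LR72}. Auxiliary Majorana modes are used for another purpose in \cite{He26}. The link between differences of spectral projections and Hankel-type operators goes back to Krein; see \cite{KM08}. The Lindeberg step follows \cite{AGK25}, and the algorithm is a version of the local search of \cite{CHPZ24}.

\section{Preliminaries}
\paragraph{Notation}
For a finite measure $\mu$ on $[0,\infty)$, let $\mom_a(\mu)$ be its $a$th moment and let $\tilde\mu$ be the symmetric measure on $\R$ whose image under $x\mapsto|x|$ is $\mu$. If $\mu$ has an exponential moment, then it is determined by its even moments and polynomials are dense in $L^2(\tilde\mu)$. Norms of operators are operator norms. Girth refers to Berge cycles, and two edges sharing two vertices form a cycle of length $2$.

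\paragraph{The Dual Program}
For positive semidefinite $m\times m$ matrices, with $B_j$ acting on the $j$th tensor factor, put
\[
R(B_1,\dots,B_k):=\sup_{\phi\in(\R^m)^{\otimes k}}\Big[2\phi(\mathbf 0)-\big\langle\phi,(B_1+\dots+B_k)\phi\big\rangle\Big]\in[0,\infty].
\]
The function $R$ is symmetric, convex, lower semicontinuous, non-increasing in each argument, and homogeneous of degree $-1$. On matrices $B_j\succeq\tau\Id$ with $\tau>0$ it is continuous and at most $1/\tau$.

\begin{lemma}[Duality]\label{lem:dual}
We have
\[
\SDP_m(J)=\min_{B_i\succeq0}\ \frac12\sum_i\Tr(B_i\Delta_m)+\frac12\sum_SJ_S^2\,R\big((B_j)_{j\in S}\big).
\]
If $J$ is normalized, a minimizer satisfies $\Tr(B_i\Delta_m)\le1$ for all $i$.
\end{lemma}
\begin{proof}
The point $\psi=0$ is strictly feasible, so the Lagrange dual, with multipliers $B_i/2$, has the same value and attains it. Substituting $\psi_S=J_S\phi$ gives the formula. At an optimal pair, $(\sum_{j\in S}B_j)\psi_S=J_Se_0^{\otimes k}$, and complementary slackness gives
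\[
\Tr(B_i\Delta_m)=\sum_{S\ni i}\langle\psi_S,B_i\psi_S\rangle\le\sum_{S\ni i}J_S\psi_S(\mathbf 0)\le1 .
\]
The last step uses Cauchy-Schwarz and the $(0,0)$ entry of the constraint.
\end{proof}

\begin{lemma}[Examples]\label{lem:examples}
Let $d\to\infty$ and $|J_S|\le d^{-1/2}$. The family is diffuse if the maximum degree is at most $d$ and the girth tends to infinity, or if the edges are axis-parallel lines of $[k]^d$.
\end{lemma}
\begin{proof}
In the first case, for fixed $r$ we may bound $(A^r)_{ij}$ by the corresponding entry for the infinite $d$-regular hypertree with weights $d^{-1/2}$. There $\sqrt dA$ is the sum of the parent-child adjacency operator, of norm at most $2\sqrt{dk}$, and the sibling adjacency operator, of norm at most $k$. So $(A^r)_{ii}\le(3k)^r$.

In the second case we may again take all weights equal to $d^{-1/2}$. Then $(A^r)_{ii}$ is the $r$th moment of $d^{-1/2}$ times a sum of $d$ independent, bounded, centered variables, so it is $O(1)$.

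In both cases, when $d>r$, each $j\ne i$ within distance $r$ of $i$ has at least $d$ images under automorphisms fixing $i$. Hence $d\,(A^r)_{ij}^2\le(A^{2r})_{ii}$.
\end{proof}

\section{The Schwinger-Dyson Equations as a Convex Program}
\subsection{The Dyson Transform}
Let $\sigma$ be a finite measure on $[0,\infty)$ with an exponential moment. Let $\cV:=\mathbb Cv\oplus L^2(\tilde\sigma)$ with $v$ a unit vector, and let $\xi\in L^2(\tilde\sigma)$ be the constant function $1$. Let $h_0$ vanish on $v$ and act on $L^2(\tilde\sigma)$ as multiplication by the variable $y$. Put
\[
h:=h_0+v\xi^*+\xi v^* .
\]

\begin{definition}[Dyson Transform]
The measure $\rho=\cD(\sigma)$ is the spectral measure of $|h|$ at $v$.
\end{definition}

Expanding $\langle v,h^{2r+2}v\rangle$ according to the first return to $v$ gives
\begin{equation}\label{eq:dyson}
\mom_{2r+2}(\rho)=\sum_{a=0}^r\mom_{2a}(\sigma)\,\mom_{2r-2a}(\rho).
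\end{equation}

\begin{lemma}[The Shift]\label{lem:shift}
Let $\rho=\cD(\sigma)$. The operator $C:L^2(\sigma)\to L^2(\rho)$ with kernel $1/(x+y)$ is bounded, and there are real functions $w_0=1,w_1,w_2,\dots\in L^2(\rho)$ such that:
\begin{enumerate}[(1)]
\item $\langle1,C1\rangle=\mom_1(\rho)$ and $\|C^*1\|\le1$.
\item $\sum_aw_aw_a^*\preceq\Id$ and $\|xw_a\|^2\le\mom_0(\sigma)$ for all $a$. Moreover
\[
\sum_a\|\sqrt x\,(w_a-w_{a+1})\|^2\le F:=\iint\frac{x}{(x+y)^2}\,\rho(dx)\sigma(dy).
\]
\item If $\sigma(\{0\})=0$ and $\int y^{-2}\sigma(dy)=\infty$, then the $w_a$ are orthonormal, and the Gram matrix of $C^*w_0,\dots,C^*w_{m-1}$ is $\Delta_m$ for every $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cyclic subspace of $v$ under $h$ contains $\xi=hv$. It therefore reduces $h-h_0$ and $h_0$. Since $\xi$ is cyclic for $h_0$ on $L^2(\tilde\sigma)$, the vector $v$ is cyclic for $h$.

Let $\cV_+$ be the span of $v$ and the odd functions, and let $\cV_-$ be the space of even functions. Both $h$ and $h_0$ exchange $\cV_+$ and $\cV_-$. Identify $\cV_-$ with $L^2(\sigma)$. By cyclicity, $f\mapsto f(|h|)v$ identifies $L^2(\rho)$ with $\cV_+$, and $\ker h\subseteq\cV_+$. With $\sgn(0):=0$, define
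\[
X:=\sgn(h)|_{\cV_-},\qquad Y:=\sgn(h_0)|_{\cV_-} .
\]
These operators map $\cV_-$ to $\cV_+$ and satisfy
\begin{equation}\label{eq:XY}
X^*X=\Id,\qquad XX^*=\mathbf 1_{x>0},\qquad Y^*Y=\mathbf 1_{y>0},\qquad YY^*=\Id-vv^* .
\end{equation}

We claim that $C=X-Y$. As $L\to\infty$, the integral $\frac1\pi\int_{1/L<|s|<L}(t-\ii s)^{-1}ds$ converges boundedly to $\sgn(t)$. For non-negative $f\in L^2(\rho)$ and $g\in L^2(\sigma)$, the resolvent identity gives
\begin{align*}
\big\langle f,[(h-\ii s)^{-1}-(h_0-\ii s)^{-1}]g\big\rangle
&=-\langle f,(h-\ii s)^{-1}v\rangle\,\langle\xi,(h_0-\ii s)^{-1}g\rangle\\
&=\iint\frac{s^2f(x)g(y)}{(x^2+s^2)(y^2+s^2)}\,\rho(dx)\sigma(dy).
\end{align*}
The kernel integrates over $s\in\R$ to $\pi/(x+y)$. Monotone convergence proves the claim, and hence the boundedness of $C$.

Since $Y^*v=0$, we have $C^*v=X^*v$ and $\langle v,C\xi\rangle=\langle v,\sgn(h)hv\rangle$. This proves (1).

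Put $U:=YX^*$ and $w_a:=U^av$. These functions are real because $h$ and $h_0$ are real operators. By \eqref{eq:XY}, $UU^*=\Id-vv^*$. So $w_aw_a^*=U^aU^{*a}-U^{a+1}U^{*(a+1)}$, and the sum telescopes.

On odd functions $h=h_0$. For even $g$, the sum $hg=h_0g+\langle\xi,g\rangle v$ is orthogonal. The operators $h$ and $h_0$ have the same domain, which both sign operators preserve. Taking $g=X^*w_a$, we get
\[
\|hw_{a+1}\|=\|h_0Yg\|=\|h_0g\|\le\|hg\|=\|hw_a\| ,
\]
and $\|hv\|^2=\mom_0(\sigma)$. Finally, \eqref{eq:XY} gives $\sqrt x\,(w_a-w_{a+1})=\sqrt x\,CX^*w_a$. The squared norms of these vectors sum to at most the squared Hilbert-Schmidt norm of $\sqrt x\,C$, which is $F$. This proves (2).

For (3), the function $C^*\mathbf 1_{\{0\}}=\rho(\{0\})/y$ lies in $L^2(\sigma)$, so $\rho(\{0\})=0$. Thus $X$ is unitary and $Y$ is an isometry. It follows that $U$ is an isometry with range $v^\perp$, so the $w_a$ are orthonormal. With $w_{-1}:=0$ we have $C^*w_a=X^*(w_a-w_{a-1})$, and these vectors have Gram matrix $\Delta_m$.
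\end{proof}

Gram-Schmidt applied to $v,hv,h^2v,\dots$ represents $h$ and $h_0$ by Jacobi matrices whose entries are Borel functions of the moments of $\sigma$. The $w_a$ are obtained from these by Borel functional calculus, so they depend measurably on $\sigma$.

\subsection{Primal and Dual Solutions}
We need the equations on a general space. A \emph{system} $(\cZ,\nu,\pi)$ consists of a compact metric space $\cZ$, a probability measure $\nu$ on $\cZ$, and a symmetric measure $\pi$ on $\cZ^k$ whose one-dimensional marginals are at most $\nu$. We write $\pi(d\zz)=\nu(dz_1)\pi_{z_1}(dz_2\cdots dz_k)$, where each $\pi_z$ has mass at most $1$.

For $\eta\in[0,1]$, let $\mu_\eta$ be $\eta^2$ times the law of $\eta|s|$, with $s$ a standard semicircular variable. It has mass $\eta^2$, and $\mom_{2a}(\mu_\eta)\le4^a$. For $\eta>0$ it has no atoms and $\int y^{-2}d\mu_\eta=\infty$. Its purpose is to remove zero modes.

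To control moments, set $\alpha_0:=1$ and
\[
\zeta_a:=\sum_{a_2+\dots+a_k=a}\binom a{a_2,\dots,a_k}\alpha_{a_2}\cdots\alpha_{a_k},\qquad
\alpha_{r+1}:=\sum_{a=0}^r\binom ra(2^a+\zeta_a)\,\alpha_{r-a}.
\]
The series $f=\sum\alpha_rt^r/r!$ solves $f'=(e^{2t}+f^{k-1})f$, so it converges near $0$. Also
\begin{equation}\label{eq:growth}
\sum_{a=0}^r(4^a+\zeta_a^2)\,\alpha_{r-a}^2\le\alpha_{r+1}^2 .
\end{equation}
Let $\cP$ be the set of probability measures on $[0,\infty)$ with $\mom_{2r}\le\alpha_r^2$ for all $r$. These measures have a uniformly bounded exponential moment. The set $\cP$ is convex and weakly compact, all moments are continuous on it, and the even moments map it homeomorphically onto its image. By Minkowski's inequality, a convolution of $k-1$ members of $\cP$ has $\mom_{2a}\le\zeta_a^2$.

\begin{definition}[Solutions]
An \emph{$\eta$-solution} on a system is a measurable family $\rho_z\in\cP$ such that, for $\nu$-almost every $z$,
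\begin{equation}\label{eq:SD}
\rho_z=\cD(\sigma_z),\qquad\sigma_z:=\mu_\eta+\int\rho_{z_2}*\dots*\rho_{z_k}\,d\pi_z .
\end{equation}
Its \emph{energy} is $\cE:=\frac1k\int\mom_1(\rho_z)\,d\nu$.
\end{definition}

A \emph{dual function} is a bounded measurable map $B$ from $\cZ$ to the positive semidefinite $m\times m$ matrices. Its value is
\[
\Lambda(B):=\frac12\int\Tr(B_z\Delta_m)\,d\nu+\frac1{2k}\int R(B_{z_1},\dots,B_{z_k})\,d\pi .
\]

\begin{proposition}[Solutions Are Optimal]\label{prop:optimal}
Consider an $\eta$-solution with energy $\cE$, and let $m\ge1$.
\begin{enumerate}[(1)]
\item Some dual function has $\Lambda(B)\le\cE+\eta+3/\sqrt m$.
\item If $\eta>0$, every dual function has $\Lambda(B)\ge\cE-\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $C_z$, $F_z$ and $w_{z,a}$ be given by Lemma~\ref{lem:shift} for $\sigma_z$. Write $\rho_\zz:=\rho_{z_1}\otimes\dots\otimes\rho_{z_k}$ and
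\[
I(\zz):=\int\frac{d\rho_\zz}{x_1+\dots+x_k},\qquad\cE_0:=\frac1k\int I\,d\pi .
\]
By Lemma~\ref{lem:shift}(1), $\mom_1(\rho_z)=\iint(x+y)^{-1}d\rho_z\,d\sigma_z$. The part $\mu_\eta$ of $\sigma_z$ contributes $\langle C_z^*1,d\mu_\eta/d\sigma_z\rangle\le\eta$ to this integral, and no more than that to $F_z$. By the symmetry of $\pi$, the rest of $\int F_z\,d\nu$ is $\iint x_1(\sum_jx_j)^{-2}d\rho_\zz\,d\pi=\cE_0$. Hence
\begin{equation}\label{eq:virial}
\cE_0\le\cE\le\cE_0+\eta,\qquad\int F_z\,d\nu\le\cE_0+\eta .
\end{equation}

(1) Put $t_a:=1-a/m$ and define $T_z:\R^m\to L^2(\rho_z)$ by $T_ze_a:=t_aw_{z,a}$. By Lemma~\ref{lem:shift}(2), $T_z$ is a contraction and $w_{z,a}\perp1$ for $a\ge1$, so $T_z^*1=e_0$. Let $B_z:=T_z^*xT_z$. This is bounded in $z$, since $\mom_0(\sigma_z)\le2$ gives $\|\sqrt x\,w_{z,a}\|^2\le\sqrt2$.

Given a tensor $\phi$, put $f:=(T_{z_1}\otimes\dots\otimes T_{z_k})\phi$. Then
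\[
2\phi(\mathbf 0)-\Big\langle\phi,\sum_jB_{z_j}\phi\Big\rangle\le\int\Big(2f-f^2\sum_jx_j\Big)d\rho_\zz\le I(\zz).
\]
So the second term of $\Lambda(B)$ is at most $\cE_0/2$. For the first term, note that
\[
T_z(e_a-e_{a+1})=t_{a+1}(w_{z,a}-w_{z,a+1})+w_{z,a}/m .
\]
The triangle inequality, Lemma~\ref{lem:shift}(2) and $F_z\le\mom_1(\rho_z)\le\sqrt2$ now give
\[
\Tr(B_z\Delta_m)\le\big(\sqrt{F_z}+2^{1/4}/\sqrt m\big)^2\le F_z+6/\sqrt m .
\]
Together with \eqref{eq:virial}, this proves (1).

(2) Since $\int y^{-2}d\sigma_z=\infty$, the proof of Lemma~\ref{lem:shift}(3) shows that $\rho_z(\{0\})=0$ almost everywhere. Then \eqref{eq:SD} gives $\sigma_z(\{0\})=0$, so Lemma~\ref{lem:shift}(3) applies. For $0\le a_1,\dots,a_k<m$ define
\[
\phi_\zz(a_1,\dots,a_k):=\int\frac{w_{z_1,a_1}(x_1)\cdots w_{z_k,a_k}(x_k)}{x_1+\dots+x_k}\,d\rho_\zz .
\]
The integral converges absolutely for $\pi$-almost every $\zz$, because $C_z^*|w_{z,a}|\in L^2(\sigma_z)$. Clearly $\phi_\zz(\mathbf 0)=I(\zz)$.

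Fix $z_1=z$ and $c\in\R^m$, and put $u:=\sum_ac_aw_{z,a}$. Contracting the first index of $\phi_\zz$ with $c$ gives the inner products of $(C_z^*u)(x_2+\dots+x_k)$ with the orthonormal functions $\prod_{j\ge2}w_{z_j,a_j}(x_j)$. Bessel's inequality and \eqref{eq:SD} yield
\[
\int\big\langle c,\Tr_{\{2,\dots,k\}}(\phi_\zz\phi_\zz^\top)\,c\big\rangle\,d\pi_z\le\|C_z^*u\|_{L^2(\sigma_z)}^2=\langle c,\Delta_mc\rangle .
\]
Now use $\phi_\zz$ in the definition of $R$. By symmetry,
\[
\frac1k\int R\,d\pi\ge2\cE_0-\int\langle\phi_\zz,B_{z_1}\phi_\zz\rangle\,d\pi\ge2\cE_0-\int\Tr(B_z\Delta_m)\,d\nu .
\]
Thus $\Lambda(B)\ge\cE_0\ge\cE-\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
(1) Take $\cZ=[n]$ with $\nu$ uniform, and let $\pi$ give mass $J_S^2/(n(k-1)!)$ to each ordering of $S$. By Lemma~\ref{lem:dual}, $\min\Lambda=\SDP_m(J)/n$. By \eqref{eq:dyson} and \eqref{eq:growth}, the map $(\rho_z)\mapsto(\cD(\sigma_z))$ sends $\cP^n$ continuously to itself. The Schauder-Tychonoff theorem gives an $\eta$-solution for each $\eta\in(0,1]$. Proposition~\ref{prop:optimal} then gives, for all $m$ and $m'$,
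\[
\SDP_m(J)/n\le\cE+\eta+3/\sqrt m\le\SDP_{m'}(J)/n+2\eta+3/\sqrt m .
\]
Let $\eta\to0$ and $m'\to\infty$.

(2) Let $\psi$ be optimal at level $m$ for a single edge, with value $\theta$. Then $\psi_S:=J_S\psi$ is feasible for $J$ and has value $\theta\|J\|_2^2$. By convexity, the single edge has a dual optimum with all $k$ matrices equal to one matrix $B$. Optimality under rescaling gives $k\Tr(B\Delta_m)=R(B,\dots,B)=\theta$. The choice $B_i=tB$ for $J$ has value $\frac\theta2(tn/k+\|J\|_2^2/t)$. Optimize over $t$ and let $m\to\infty$.
\end{proof}

\section{Locally Optimal States Solve the Equations}
Fix a diffuse family, write $H=H(J)$, and fix $\eta\in[0,1]$. In this section $O(\cdot)$ and $o(\cdot)$ refer to the limit along the family. They are uniform over vertices and over the operators considered, once depths and degrees are bounded.

Attach to each vertex $i$ new Majorana operators $\chi_{i,1},\dots,\chi_{i,L}$, where $L$ is even and tends to infinity along the family. Put $\chi_{i,0}:=\gamma_i$ and
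\[
H_\eta:=H+\ii\eta\sum_i\sum_{a=0}^{L-1}\chi_{i,a}\chi_{i,a+1},\qquad\cL P:=\tfrac12[P,H_\eta].
\]
The map $\cL$ is a derivation, and $(\cL P)^*=-\cL(P^*)$.

\subsection{Fields and Their Anticommutators}
\begin{definition}[Fields]
A \emph{field of depth $0$} rooted at $i$ is an operator $c\chi_{i,a}$ with $|c|\le1$. A \emph{field of depth $r+1$} rooted at $i$ is either a field of depth $r$ rooted at $i$, or an operator
\[
\sum_{S\ni i}c_SJ_S\prod_{j\in S\setminus i}W_{S,j},
\]
where $|c_S|\le1$, each $W_{S,j}$ is a field of depth $r$ rooted at $j$, and the products are in any order.
\end{definition}

Fields are odd, and the adjoint of a field is a field. By induction and the Leibniz rule, $\cL$ maps a field of depth $r$ to a sum of $O(1)$ fields of depth $r+1$ with the same root.

A \emph{walk} is a sequence $p=(i_0,S_1,i_1,\dots,S_t,i_t)$ in which $i_{a-1}$ and $i_a$ are distinct vertices of the edge $S_a$. Its weight is $\wt(p):=\prod_a|J_{S_a}|$. The walks of length $t$ from $i$ to $j$ have total weight $(A^t)_{ij}$. The \emph{side vertices} of $p$ are the elements of the sets $S_a\setminus\{i_{a-1},i_a\}$, listed with multiplicity. Their number is even. We write $K$ for $\sum_{t\le\ell}A^t$, where the constant $\ell$ bounds the lengths of the walks under discussion.

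\begin{lemma}[Walk Expansion]\label{lem:walk}
Let $W,W'$ be fields of depth $r$ rooted at $i,j$. Then
\[
\{W,W'\}=\sum_pc_p\wt(p)\,\Pi_p .
\]
Here $p$ runs over walks from $i$ to $j$ of length at most $2r$, each taken at most $2r+1$ times, and $|c_p|\le2$. The operator $\Pi_p$ is a product of fields of depth $r-1$, one rooted at each side vertex of $p$. Consequently:
\begin{enumerate}[(1)]
\item $\|W\|=O(1)$.
\item If $i\ne j$, then $\|\{W,W'\}\|=o(1)$.
\item If $i=j$, then $\|[\{W,W'\},W'']\|=o(1)$ for every field $W''$ of depth $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $k-1$ is odd, we have the telescoping identity
\[
\{W_1\cdots W_{k-1},Q\}=\sum_{a=1}^{k-1}(-1)^{a-1}W_1\cdots W_{a-1}\{W_a,Q\}W_{a+1}\cdots W_{k-1}.
\]
Use it to descend through $W$ to depth $0$, and then through $W'$. Two fields of depth $0$ have a scalar anticommutator, which vanishes unless their roots agree. Joining the two descents gives the expansion.

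Item (1) follows by induction on $r$, from $\|W\|^2\le\|\{W,W^*\}\|$ and $K_{ii}=O(1)$. Item (2) then follows from $K_{ij}=o(1)$.

For (3), let $u$ be the root of $W''$. If $u$ is not a side vertex of $p$, then (2) gives $\|[\Pi_p,W'']\|=o(1)$, and all walks together have weight $O(1)$. The walks with $u$ as a side vertex have total weight at most
\[
\sum_{S\ni u}|J_S|\sum_{a\ne b\in S\setminus u}K_{ia}K_{bi}.
\]
One of $a,b$ differs from $i$, so $K_{ia}K_{bi}\le o(1)(K_{ia}+K_{ib})$. The sum is therefore $o(1)(KA)_{iu}=o(1)$.
\end{proof}

\subsection{Cavity Operators}
Let $\cL_i$ be defined like $\cL$, with all terms containing $\gamma_i$ removed from $H_\eta$. Put $G_{i,S}:=\gamma_i\Gamma_S$ for $S\ni i$, and
\[
\xi_i:=\cL\gamma_i=\sum_{S\ni i}J_SG_{i,S}+\ii\eta\chi_{i,1},\qquad\xi_{i,a}:=\cL_i^a\xi_i,\qquad M_{i,a}:=\tfrac12\{\xi_i^*,\xi_{i,a}\}.
\]
Each $\xi_{i,a}$ is a sum of $O(1)$ fields rooted at $i$, does not involve $\gamma_i$, and satisfies $\xi_{i,a}^*=(-1)^{a+1}\xi_{i,a}$. In particular $M_{i,2a}$ is Hermitian. The removed terms sum to $\gamma_i\xi_i$. So for odd $W$ not involving $\gamma_i$,
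\begin{equation}\label{eq:cavity}
(\cL-\cL_i)W=\tfrac12\gamma_i\{\xi_i^*,W\},\qquad\text{and hence}\qquad\cL\xi_{i,a}=\xi_{i,a+1}+\gamma_iM_{i,a}.
\end{equation}

The next lemma removes the contribution of cycles. It is the step that uses $k\ge4$.

\begin{lemma}[Cavity Moments]\label{lem:cavity}
Fix an even $a$. For each $i$, let $f_i$ be a polynomial in boundedly many of $M_{i,0},M_{i,1},\dots$, with indices, degree and coefficients bounded uniformly in $i$. Then
\[
\Big\|\sum_if_i\Big(M_{i,a}-\mom_a(\mu_\eta)-\tfrac12\sum_{S\ni i}J_S^2\{G_{i,S}^*,\cL^aG_{i,S}\}\Big)\Big\|=o(n).
\]
\end{lemma}
\begin{proof}
Under $\cL_i$ the chain at $i$ evolves separately from all other modes. Once $L>a$, it contributes $\eta^{a+2}$ times the Catalan number of index $a/2$ to $M_{i,a}$. This is $\mom_a(\mu_\eta)$. The rest of $M_{i,a}$ is
\[
\tfrac12\sum_{S,T\ni i}J_SJ_T\{G_{i,S}^*,\cL_i^aG_{i,T}\}.
\]

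\emph{Diagonal terms.} Write $\cL^c-\cL_i^c=\sum_{b<c}\cL^{c-1-b}(\cL-\cL_i)\cL_i^b$ and apply this to $\gamma_j$ with $j\ne i$. By \eqref{eq:cavity} and Lemma~\ref{lem:walk}, $(\cL-\cL_i)\cL_i^b\gamma_j$ is a combination of products of $O(1)$ fields, with coefficients of total absolute value $o(1)$. Applying $\cL$ preserves this property. So $\|\cL^c\gamma_j-\cL_i^c\gamma_j\|=o(1)$ for fixed $c$. By the Leibniz rule and $\sum_{S\ni i}J_S^2\le1$, we may replace $\cL_i$ by $\cL$ in the terms with $S=T$.

\emph{Off-diagonal terms.} Expand the terms with $S\ne T$ as in Lemma~\ref{lem:walk}, multiply by $f_i$, and sum over $i$. The result is $\sum_pc_p\wt(p)f_{i(p)}\Pi_p$, a sum over closed walks of bounded length and multiplicity, with total weight $O(n)$. A walk starts at $i(p)$ with the edge $S$, ends with $T$, and uses no other edge containing $i(p)$. So its first edge is never repeated. The fields at the side vertices of the first step are Majorana operators $\gamma_u$. Choose one such vertex $u(p)$ for each walk.

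We claim that for any $u$ and $v$, possibly equal, the walks with $u(p)=u$ that have $v$ among their remaining side vertices have total weight $o(1)$. If $v$ belongs to the first step, then $v\ne u$ and the weight is $O(A_{uv})=o(1)$. If $v$ belongs to a later step, the weight is at most a constant times
\[
\sum_{\substack{S\ni u,\ S'\ni v\\S\ne S'}}|J_S||J_{S'}|\sum_{\substack{b\ne c\in S\setminus u\\b'\ne c'\in S'\setminus v}}K_{cb'}K_{c'b}.
\]
Distinct edges share at most one vertex, so we cannot have both $c=b'$ and $c'=b$. One of the two factors is thus $o(1)$, and the sum is $o(1)(AKA)_{uv}=o(1)$. This proves the claim.

By the case $v=u$, we may discard the walks in which $u(p)$ occurs twice as a side vertex, at a cost $o(n)$. In the other walks we move $\gamma_{u(p)}$ to the far left, again at a cost $o(n)$ by Lemma~\ref{lem:walk}. What remains is $\sum_u\gamma_uQ_u$, with
\[
Q_u=\sum_{p:\,u(p)=u}c'_p\wt(p)f_{i(p)}\Pi'_p,
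\]
where each $\Pi'_p$ is a product of an odd number of fields. Let $s_u$ be the total weight in this sum. Expand the right side of $\|Q_u\|^2\le\|\{Q_u,Q_u^*\}\|$ over pairs $p,p'$. If their remaining side vertices are disjoint, Lemma~\ref{lem:walk}(2) and (3) show that the anticommutator is $o(1)$. For fixed $p$, all other $p'$ have total weight $o(1)$ by the claim. Thus $\|Q_u\|^2\le o(1)(s_u^2+s_u)$, and
\[
\sum_u\|Q_u\|\le o(1)\sum_u(s_u+1)=o(n).\qedhere
\]
\end{proof}

\subsection{The Limiting Equations}
For each member of the family, fix a state $\langle\cdot\rangle$ and give each vertex a \emph{label} $B_i$ in a fixed compact set $\mathcal B$ of real matrices. Put
\[
Z_i:=(B_i,M_{i,0},M_{i,2},\dots),\qquad\cZ:=\mathcal B\times\prod_{a\ge0}[-c_a,c_a],
\]
where $c_a$ bounds $\|M_{i,2a}\|$ uniformly. By Lemma~\ref{lem:walk}(3), the coordinates of all the $Z_i$ commute up to $o(1)$. So along any sequence of edges, any subsequential limit of the functionals $f\mapsto\langle f((Z_j)_{j\in S})\rangle$ on polynomials is a probability measure on $\cZ^k$. Choose for each edge a closest probability measure, in a metric for convergence of moments. This gives measures $\pi_S$ on $\cZ^S$, and likewise $\nu_i$ on $\cZ$, such that for every polynomial $f$
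\[
\int f\,d\pi_S=\langle f((Z_j)_{j\in S})\rangle+o(1),\qquad\int f\,d\nu_i=\langle f(Z_i)\rangle+o(1),
\]
uniformly in $S$ and $i$. In particular, the $j$th marginal of $\pi_S$ agrees with $\nu_j$ up to $o(1)$ on each continuous function. Pass to a subsequence along which the weak limits
\begin{equation}\label{eq:system}
\nu:=\lim\frac1n\sum_i\nu_i,\qquad\pi:=\lim\frac1n\sum_{\vec S}\frac{J_S^2}{(k-1)!}\,\pi_{\vec S}
\end{equation}
exist, where $\vec S$ runs over ordered edges. Then $(\cZ,\nu,\pi)$ is a system.

\begin{proposition}[Limit of Stable States]\label{prop:limit}
Suppose that the states are $r$-stable for $H_\eta$, with $r\to\infty$ along the family. Along a further subsequence, the system \eqref{eq:system} has an $\eta$-solution whose energy satisfies $|\lim\langle H\rangle/n-\cE|\le\eta$.
\end{proposition}
\begin{proof}
\emph{Step 1: the limiting algebra.} Take the free unital $*$-algebra on symbols $\gamma_j$, $\xi_{j,a}$ and the entries of $B_j$, for $j\in[k]$, with the same involution as the actual operators. Define $M_{j,a}$ as above. Define a derivation $\cL$ by $\cL\gamma_j=\xi_{j,0}$, by \eqref{eq:cavity}, and by $\cL B_j=0$. An element $P$ can be evaluated on an ordered edge, and evaluation commutes with $\cL$. By Lemma~\ref{lem:walk}(1), along a subsequence
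\[
\omega(P):=\lim\frac1n\sum_{\vec S}\frac{J_S^2}{(k-1)!}\langle P_{\vec S}\rangle
\]
exists for all $P$. This is a positive functional. The operators $P_{\vec S}$ have bounded degree and norm, so stability gives $\omega\circ\cL=0$. Hence the form $(P,Q)\mapsto\omega(P^*\cL Q)$ is Hermitian, and by stability it is positive semidefinite.

We work modulo the ideal of all $Q$ such that $\omega(PQP')=0$ for all $P,P'$. This ideal is $\cL$-invariant and contains every element whose evaluations are uniformly $o(1)$. By Lemma~\ref{lem:walk}, odd generators at different sites anticommute, and the anticommutator $N$ of two odd generators at one site is central. By \eqref{eq:cavity}, $\cL N$ is central too. Now $N^*=\pm N$ and $2\omega(N\cL N)=\omega(\cL(N^2))=0$. Cauchy-Schwarz for the form above gives $\omega(P\cL N)=0$ for all $P$. Therefore $\cL N=0$.

Drop the site index. Induction using \eqref{eq:cavity} and $\cL M_a=0$ gives
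\[
\cL^r\gamma=q_r\gamma+\sum_{a<r}q_{r-1-a}\,\xi_a,\qquad q_0=1,\quad q_1=0,\quad q_{r+2}=\sum_{a=0}^rM_aq_{r-a}.
\]
Since $\cL$ kills the anticommutators of these elements,
\begin{equation}\label{eq:car}
\{\cL^a\gamma,\cL^b\gamma\}=(-1)^a\{\gamma,\cL^{a+b}\gamma\}=2(-1)^aq_{a+b}.
\end{equation}
The left side is symmetric in $a$ and $b$, so $q_r=0$ for odd $r$. Thus the $q_{2r}$ are polynomials on $\cZ$, with
\begin{equation}\label{eq:q}
q_{2r+2}=\sum_{a=0}^rM_{2a}\,q_{2r-2a}.
\end{equation}

\emph{Step 2: conditioning.} On polynomials $f$ in $Z_1,\dots,Z_k$, the functional $\omega$ is integration against $\pi$. We have $|\omega(fP)|\le\|f\|_{L^2(\pi)}\,\omega(P^*P)^{1/2}$. So there are functions $\zz\mapsto\omega_\zz(P)$ in $L^2(\pi)$ with
\[
\omega(fP)=\int f(\zz)\,\omega_\zz(P)\,d\pi .
\]
The algebra has countable dimension, and each $f$ is central and killed by $\cL$. It follows that for almost every $\zz$, the functional $\omega_\zz$ is a state satisfying
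\[
\omega_\zz(fP)=f(\zz)\,\omega_\zz(P),\qquad\omega_\zz\circ\cL=0,\qquad\omega_\zz(P^*\cL P)\ge0 .
\]
Steps 1 and 2 apply equally to the one-site functional $\lim\frac1n\sum_i\langle P_i\rangle$, with $\nu$ in place of $\pi$.

Put $G:=\gamma_2\cdots\gamma_k$. Since $G^*=\pm G$ and $\omega_\zz\circ\cL=0$, the two terms of $\{G^*,\cL^{2a}G\}$ have the same expectation. Lemma~\ref{lem:cavity}, applied with $f_i=f(Z_i)$ for all polynomials $f$, now gives
\begin{equation}\label{eq:sc}
M_{2a}(z)=\mom_{2a}(\mu_\eta)+\int\omega_\zz(G^*\cL^{2a}G)\,d\pi_z\qquad\text{for $\nu$-almost every }z.
\end{equation}

\emph{Step 3: growth of moments.} We show by induction that $0\le q_{2r}\le\alpha_r^2$ almost everywhere. Assume this up to $r$, and let $a\le r$. By \eqref{eq:car}, $(\cL^a\gamma_j)^*\cL^a\gamma_j=q_{2a}(Z_j)$. So left multiplication by $\cL^a\gamma_j$ has norm at most $\alpha_a$ for the seminorm $\|P\|_\zz:=\omega_\zz(P^*P)^{1/2}$. The Leibniz rule gives
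\[
\omega_\zz(G^*\cL^{2a}G)=\|\cL^aG\|_\zz^2\le\zeta_a^2 .
\]
By \eqref{eq:sc}, $0\le M_{2a}\le4^a+\zeta_a^2$. Now \eqref{eq:q} and \eqref{eq:growth} complete the induction.

For every polynomial $p$, both $\omega_\zz(\gamma_j\,|p|^2(\cL)\gamma_j)$ and $\omega_\zz(\gamma_j\,\cL|p|^2(\cL)\gamma_j)$ are non-negative. By the Stieltjes moment theorem, the numbers $\omega_\zz(\gamma_j\cL^a\gamma_j)$ are the moments of a measure on $[0,\infty)$. Its even moments are $q_{2r}(z_j)$. So it lies in $\cP$ and is a measurable function of $z_j$ alone. Call it $\rho_{z_j}$. The one-site functional gives the same measures, and defines them $\nu$-almost everywhere.

\emph{Step 4: factorization.} Fix $j$ and $a\ge1$, and write $\gamma=\gamma_j$ and $\rho=\rho_{z_j}$. Let $P$ be a product of an even number of elements $\cL^b\gamma_l$ with $l\ne j$. Choose real polynomials $p$ converging to $x^a\mathbf 1_{x>0}$ in $L^2(\tilde\rho)$, and put $V:=p(\cL)\gamma$. Then
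\[
\|\cL^a\gamma-V\|_\zz^2=\int(x^a-p(x))^2d\rho\to0,\qquad\|V^*\|_\zz^2=\int p(-x)^2d\rho\to0 .
\]
By \eqref{eq:car}, the central element $\{\gamma,V\}$ takes the value $2\int p\,d\tilde\rho$, which tends to $\mom_a(\rho)$. Since $V$ commutes with $P$,
\[
\omega_\zz(P\gamma V)=\omega_\zz(P\{\gamma,V\})-\omega_\zz(VP\gamma).
\]
In the limit this reads $\omega_\zz(P\gamma\cL^a\gamma)=\mom_a(\rho)\,\omega_\zz(P)$. The same identity is trivial for $a=0$.

Expand $\cL^{2a}G$ by the Leibniz rule and use $G^*\prod_{j\ge2}\cL^{a_j}\gamma_j=\prod_{j\ge2}(\gamma_j\cL^{a_j}\gamma_j)$. Removing one site at a time, we obtain
\[
\omega_\zz(G^*\cL^{2a}G)=\mom_{2a}(\rho_{z_2}*\dots*\rho_{z_k}).
\]
By \eqref{eq:sc}, the measure $\sigma_z$ in \eqref{eq:SD} has even moments $M_{2a}(z)$. Comparing \eqref{eq:q} with \eqref{eq:dyson} shows that $\rho_z=\cD(\sigma_z)$.

Finally, $\sum_i\gamma_i\cL\gamma_i=kH+\ii\eta\sum_i\gamma_i\chi_{i,1}$. The expectation of the left side, divided by $n$, tends to $\int\mom_1(\rho_z)\,d\nu=k\cE$. This proves the statement about the energy.
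\end{proof}

\section{The Ground State Energy}
\subsection{The Worst Case: Diffuse Families}
\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Fix $m$. For each bound, it suffices to show that every subsequence has a further subsequence along which the bound holds.

\emph{Lower bound.} We show that any states that are $r$-stable for $H$, with $r\to\infty$, satisfy
\begin{equation}\label{eq:lower}
\langle H\rangle\ge\SDP(J)-o(n).
\end{equation}
This applies to top eigenvectors, for which $\langle[P,H]\rangle=0$ and $\langle P^*[P,H]\rangle=\langle P^*(\lmax-H)P\rangle\ge0$.

Use Proposition~\ref{prop:limit} with trivial labels and $\eta=0$, so that the chains play no role. Proposition~\ref{prop:optimal}(1) gives a dual function with $\Lambda(B)\le\lim\langle H\rangle/n+3/\sqrt m$. Add a small multiple $\tau\Id$ to $B$, and approximate the result in $L^1(\nu)$ by a continuous function with values in a fixed compact convex set of matrices $\succeq\tau\Id$. The marginals of $\pi$ are at most $\nu$, so we can do this while raising $\Lambda$ by at most $1/\sqrt m$.

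For this continuous $B$, put $B_i:=\int B\,d\nu_i$. Convexity and uniform continuity of $R$ give
\[
R\big((B_j)_{j\in S}\big)\le\int R(B_{z_1},\dots,B_{z_k})\,d\pi_S+o(1)
\]
uniformly in $S$. By Lemma~\ref{lem:dual} and \eqref{eq:system},
\[
\limsup\SDP_m(J)/n\le\Lambda(B)\le\lim\langle H\rangle/n+4/\sqrt m .
\]
As $\SDP\le\SDP_m$ and $m$ is arbitrary, \eqref{eq:lower} follows.

\emph{Upper bound.} Let $\eta>0$ and take a top eigenvector of $H_\eta$. The terms coupling the $\gamma_i$ to the chains have total norm at most $\eta n$. Without them, $H_\eta$ is a sum of two even operators on disjoint sets of modes of even size, and their largest eigenvalues add. Hence
\[
\langle H\rangle\ge\lmax(H)-2\eta n .
\]
Label the vertices by a minimizer from Lemma~\ref{lem:dual}. These labels lie in the compact set $\{B\succeq0:\Tr(B\Delta_m)\le1\}$. Apply Proposition~\ref{prop:limit}, and let $B_z$ be the label coordinate of $z$. Since $R$ is non-negative and lower semicontinuous, $\Lambda(B)\le\liminf\SDP_m(J)/n$. By Proposition~\ref{prop:optimal}(2),
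\[
\limsup\lmax(H)/n\le\cE+3\eta\le\liminf\SDP_m(J)/n+4\eta .
\]
As $\eta$ and $m$ are arbitrary, Proposition~\ref{prop:eval}(1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If no $r$ worked, there would be a subsequence of $r$-stable states with $r\to\infty$ and $\langle H\rangle<\lmax(H)-\eps n$. This contradicts \eqref{eq:lower} and Theorem~\ref{thm:worst}.

The algorithm maintains a circuit that prepares its current state, starting with the maximally mixed state. Using fresh copies, it estimates $\langle[\Gamma_U,H]\rangle$ and $\langle\Gamma_U[\Gamma_V,H]\rangle$ for all $|U|,|V|\le r$, to sufficiently high inverse-polynomial accuracy. A polynomial of operator norm at most $1$ has a coefficient vector of Euclidean norm at most $1$. So an eigenvalue computation either certifies $r$-stability or finds one of the following:
\begin{enumerate}[(a)]
\item a set $U$ with $|\langle[\Gamma_U,H]\rangle|\ge n^{-O(r)}$;
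\item a polynomial $P$ of degree at most $r$, with unit coefficient vector, such that $\operatorname{Re}\langle P^*[P,H]\rangle\le-1/(2r)$.
\end{enumerate}
In case (a), apply $e^{\ii t\Gamma_U}$ with $t$ of the appropriate sign. In case (b), add an ancilla in the state $|0\rangle$, evolve for time $t$ under $P\otimes|1\rangle\langle0|+P^*\otimes|0\rangle\langle1|$, and discard the ancilla. This changes the energy by
\[
-t^2\operatorname{Re}\langle P^*[P,H]\rangle+O(t^3\|P\|^3\|H\|).
\]
In either case a suitable $|t|=n^{-O(r)}$ gains at least $n^{-O(r)}$, and standard Hamiltonian simulation implements the step accurately enough with $n^{O(r)}$ gates. By \eqref{eq:clique}, the algorithm stops after $n^{O(r)}$ rounds. Polynomially many samples make all estimates correct with probability $0.99$.
\end{proof}

\subsection{The Random Case: General Variance Profiles}
\begin{proof}[Proof of Theorem~\ref{thm:random}]
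Let $d$ be a large integer, and let $\delta\le1/d$ be small enough in terms of $d$. Below, $o_d(1)$ tends to $0$ as $d\to\infty$, uniformly in $n$ and $b$. We compare $H$ with a sparse Hamiltonian. Independently for each $S$, let $J'_S$ be a random sign times $d^{-1/2}$ with probability $db_S^2\le1$, and $0$ otherwise. Then $J'_S$ has the same mean and variance as $b_Sg_S$.

\emph{Step 1: replacement.} Put $\Phi(J):=\beta^{-1}\log\Tr e^{\beta H(J)}$, so that $0\le\Phi(J)-\lmax(H(J))\le n/\beta$. By Duhamel's formula and H\"older's inequality, the $r$th derivative of $\Tr e^{\beta H(J)}$ in one coefficient is at most $\beta^r\Tr e^{\beta H(J)}$ in absolute value. Hence $|\partial_S^3\Phi|\le6\beta^2$. Replace the coefficients one at a time and take $\beta=d^{1/6}$. This gives
\[
\big|\E\lmax(H)-\E\lmax(H(J'))\big|\le\frac n\beta+\beta^2\sum_Sb_S^2\big(2\sqrt\delta+d^{-1/2}\big)=o_d(1)\,n .
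\]

\emph{Step 2: pruning.} Let $D:=\lceil d+d^{2/3}\rceil$. Delete every edge of $J'$ that lies on a cycle of length at most $d$ or contains a vertex of degree above $D$. Multiply the remaining coefficients by $\sqrt{d/D}$, and call the result $J''$.

Put $\Sigma_{ij}:=\sum_{S\ni i,j}b_S^2$ for $i\ne j$, and $\Sigma_{ii}:=0$. The expected number of cycles of length $r\ge2$ is at most $d^r\Tr\Sigma^r\le(dk)^r\delta n$. Each degree is a sum of independent indicators with mean at most $d$. By the choice of $\delta$ and the Chernoff bound, the expected number of deleted edges is $o_d(1)n$. Using \eqref{eq:clique} for the rescaling, we get
\[
\E\big|\lmax(H(J'))-\lmax(H(J''))\big|=o_d(1)\,n,\qquad\E\sum_S\big|J_S'^2-J_S''^2\big|=o_d(1)\,n .
\]
By Lemma~\ref{lem:examples}, any sequence of outcomes $J''$ with $d\to\infty$ is diffuse. So Theorem~\ref{thm:worst} gives $|\lmax(H(J''))-\SDP(J'')|=o_d(1)n$, uniformly over outcomes.

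\emph{Step 3: comparing the programs.} Fix $m$ and $\tau>0$. Choose a finite set $\mathcal N$ of matrices $\succeq\tau\Id$ such that each $B\succeq0$ with $\Tr(B\Delta_m)\le1$ satisfies $B\preceq B'\preceq B+3\tau\Id$ for some $B'\in\mathcal N$. Since $R$ is non-increasing, restricting the variables in Lemma~\ref{lem:dual} to $\mathcal N$ raises the minimum by at most $3\tau mn$, for any normalized coefficients.

For a fixed choice in $\mathcal N^n$, consider
\[
\sum_S(J_S'^2-b_S^2)\,R\big((B_j)_{j\in S}\big).
\]
Its terms are independent, centered and bounded by $1/(\tau d)$, and their total variance is at most $n/(\tau^2d)$. By Bernstein's inequality, the largest absolute value of this sum over the $|\mathcal N|^n$ choices has expectation $O_{m,\tau}(n/\sqrt d)$. With Step 2 and Proposition~\ref{prop:eval}(1), this gives
\[
\E\,|\SDP(J'')-\SDP(b)|\le\big(3/\sqrt m+3\tau m+o_d(1)\big)\,n .
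\]

Choose $m$, then $\tau$, then $d$, then $\delta$. The three steps give $|\E\lmax(H)-\SDP(b)|\le\eps n/4$. By the Efron-Stein inequality, the variance of $\lmax(H)$ is at most $\sum_Sb_S^2\le\delta n^2$. So $\E|\lmax(H)-\SDP(b)|\le\eps n/2$ for small $\delta$. The same bound holds for $-H$, which gives the statement for the operator norm.
\end{proof}

\end{document}
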